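# A Short Proof that the Direct Extension of ADMM to Three Blocks Can Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Ye and Yuan showed that the alternating direction method of multipliers (ADMM), extended directly to three blocks, can diverge on a convex problem for every penalty parameter and every starting point in a three-dimensional half space. Their proof uses a numerical eigenvalue decomposition of a $5\times5$ iteration matrix. We prove the same theorem, for the same example, by hand and without forming that matrix. One linear function of the iterate is multiplied by a fixed complex number at each step. A single $3\times3$ determinant shows that this number has modulus greater than one, because $140>11^2$.

**Keywords.** Alternating direction method of multipliers, Divergence, Convex programming, Gauss–Seidel splitting

## 1 Introduction

This note concerns the three-block convex problem

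$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ A_1x_1+A_2x_2+A_3x_3=b,\ \ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

with convex functions $\theta_i$, closed convex sets $\mathcal X_i$ and at least one solution. Write $A=(A_1,A_2,A_3)$ and $x=(x_1,x_2,x_3)$. For a penalty parameter $\beta>0$, the augmented Lagrangian is

$$\mathcal L(x_1,x_2,x_3,\lambda)=\sum_{i=1}^3\theta_i(x_i)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .$$

The direct extension of the two-block ADMM of [3, 4] is the iteration

$$\begin{cases}
x_1^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1,x_2^k,x_3^k,\lambda^k)\mid x_1\in\mathcal X_1\},\\
x_2^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1^{k+1},x_2,x_3^k,\lambda^k)\mid x_2\in\mathcal X_2\},\\
x_3^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1^{k+1},x_2^{k+1},x_3,\lambda^k)\mid x_3\in\mathcal X_3\},\\
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b).
\end{cases}\tag{1.2}$$

Chen, He, Ye and Yuan [1, Theorem 3.1] gave an instance of (1.1) on which (1.2) diverges for every $\beta>0$, from every point of a three-dimensional half space. They eliminate $x_1$, assemble a $5\times5$ iteration matrix, and compute its complex eigenvalues and eigenvectors to four decimals. The spectral radius is only about $1.03$, so divergence is not evident from the matrix itself. The later accounts of this example that we know, such as [7, 8], rely on that computation. Xu and Wang [9] recently found counterexamples in the narrower class $A_3=I$. These are orbits of periods 66 and 23 at $\beta=1$, certified by computer in exact arithmetic.

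We keep the example of [1], and its device of scaling the multiplier by $\beta$, and replace the rest of the proof. Two further ingredients are known. The primal updates form a Gauss–Seidel sweep for $A^TA$, see [2, 6, 7]. Moreover, Sun, Luo and Ye [7] relate the eigenvalues of the expected iteration matrices of randomly permuted ADMM and of coordinate descent by a quadratic equation, in order to prove convergence in expectation. That relation is the closest precursor of our Lemma 2.1. What we add is a parametrization in which the growing quantity is explicit and is checked in one line, and in which the polynomial of the example is even and factors by completing a square. No result of these papers is assumed.

Section 2 gives a sufficient condition for divergence, and Section 3 verifies it for the example. The proof is complete at Theorem 3.1. Section 4 applies the argument to two related questions from [1], and Section 5 concludes.

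## 2 A Sufficient Condition for the Divergence of (1.2)

Take $\theta_i=0$, $\mathcal X_i=\mathbb R$, $b=0$, and a nonsingular $A\in\mathbb R^{3\times3}$. Then (1.1) is the linear system

$$A_1x_1+A_2x_2+A_3x_3=0,\tag{2.1}$$

whose only solution is $x=0$. Let $G=A^TA$, let $U$ be the strictly upper triangular part of $G$, and put $y^k=A^T\lambda^k/\beta$.

Each subproblem of (1.2) minimizes a strictly convex quadratic in one variable. The optimality condition of the $i$-th one is $y_i^k=\sum_{j\le i}G_{ij}x_j^{k+1}+\sum_{j>i}G_{ij}x_j^k$. Together these read

$$y^k=Gx^{k+1}+U(x^k-x^{k+1}).\tag{2.2}$$

The multiplier update gives the first equation below, and substituting it into (2.2) gives the second:

$$y^k-y^{k+1}=Gx^{k+1},\qquad U(x^k-x^{k+1})=y^{k+1}.\tag{2.3}$$

Transposes of complex vectors are taken without conjugation.

**Lemma 2.1.** *Let $w\in\mathbb C$ and $v\in\mathbb C^3$ satisfy $v^TG=w^2v^TU$. For any $\beta>0$, apply (1.2) to (2.1) and set $\varphi_k=v^T(y^k-wUx^k)$. Then*

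$$\varphi_k=(1-w)\varphi_{k+1}\qquad(k\ge0).\tag{2.4}$$

*In particular, if $|1-w|<1$ and $\varphi_0\neq0$, then $\|(x^k,\lambda^k)\|\to\infty$.*

*Proof.* By (2.3),

$$\varphi_k-\varphi_{k+1}=v^T(Gx^{k+1}-wy^{k+1})=v^T(w^2Ux^{k+1}-wy^{k+1})=-w\varphi_{k+1}.$$

This is (2.4). Under the additional assumptions, $\varphi_0=(1-w)^k\varphi_k$ forces $|\varphi_k|\to\infty$, and $\varphi_k$ is a fixed linear function of $(x^k,\lambda^k)$. □

## 3 An Example Satisfying the Condition

We use the matrix of [1]:

$$A=\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix},\qquad \det A=-1,\qquad G=\begin{pmatrix}3&4&5\\4&6&7\\5&7&9\end{pmatrix}.\tag{3.1}$$

With $s=1-t^2$,

$$\det(G-t^2U)=\begin{vmatrix}3&4s&5s\\4&6&7s\\5&7&9\end{vmatrix}=162-301s+140s^2=140t^4+21t^2+1 .$$

Put $a=\sqrt{140}$ and $c=\sqrt{2a-21}$. Since $a>11$, we have $c>1$. Completing the square gives

$$140t^4+21t^2+1=(at^2+1)^2-c^2t^2=(at^2-ct+1)(at^2+ct+1).\tag{3.2}$$

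As $c^2<4a$, the first factor equals $a(t-w)(t-\bar w)$ for a nonreal $w$. Setting $t=1$ yields

$$a\,|1-w|^2=a-c+1<a .\tag{3.3}$$

Thus $|1-w|<1$. Since $G-w^2U$ is singular, there is a $v\ne0$ with $v^TG=w^2v^TU$, and Lemma 2.1 applies.

It remains to choose the starting points. We have $Av\neq0$, so after replacing $v$ by $iv$ if necessary, the real vector $h=\operatorname{Re}(Av)$ is nonzero. If $x^0=0$ and $h^T\lambda^0>0$, then $\operatorname{Re}\varphi_0=h^T\lambda^0/\beta>0$. This proves the main theorem of [1], in the following form.

**Theorem 3.1.** *For the instance (2.1), (3.1) of problem (1.1), the iterates of (1.2) satisfy $\|(x^k,\lambda^k)\|\to\infty$ for every $\beta>0$ and every starting point in the three-dimensional half space*

$$\{(x^0,\lambda^0)\mid x^0=0,\ \lambda^0\in\mathbb R^3,\ h^T\lambda^0>0\},$$

*which does not depend on $\beta$. For each $\beta>0$, the same holds for every starting point outside the proper linear subspace $\{\varphi_0=0\}$ of $\mathbb R^6$.*

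The next two remarks are not needed for the theorem.

**Remark 3.2.** An explicit choice of half space is $\{x^0=0,\ \lambda_1^0>\lambda_2^0\}$. Indeed, the first column of $U$ vanishes, so $(Av)^TA_1=0$. Also, $w^2$ is not real, since $21^2<4\cdot140$. Hence $v$ cannot be rescaled to a real vector, for which we would have $0<v^TGv=w^2v^TUv$. The real and imaginary parts of $Av$ therefore span $A_1^\perp$. So when $x^0=0$, we have $\varphi_0\ne0$ unless $\lambda^0$ is a multiple of $A_1=(1,1,1)^T$.

**Remark 3.3.** Theorem 3.1 covers every divergent starting point of this example, and in particular the half space found in [1]. To see this, let $M$ be the $5\times5$ matrix by which (1.2) acts on $(x_2,x_3,\lambda/\beta)$. The function $\varphi$ does not involve $x_1$. By (2.4), each of the four distinct roots $t$ of (3.2) thus gives a left eigenvector of $M$ with eigenvalue $1/(1-t)$. The fifth eigenvalue is $0$, because $(0,0,A_1)$ is mapped to zero. The roots of the second factor satisfy $a|1-t|^2=a+c+1>a$. Hence only $w$ and $\bar w$ give eigenvalues outside the open unit disc, and a real starting point with $\varphi_0=0$ produces iterates that tend to zero. By (3.3), the spectral radius computed numerically in [1] is

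$$\rho(M)=\sqrt{\frac{a}{a-c+1}}\approx1.0278 .$$

## 4 Extensions

The argument also applies to the two variations examined in [1, Section 4].

### 4.1 A Strongly Convex Objective

Give the example the objective $\frac\sigma2\|x\|^2$, with $\sigma>0$ fixed. Then (2.2) becomes

$$\Big(G-U+\frac\sigma\beta I\Big)x^{k+1}=y^k-Ux^k ,$$

while $y^{k+1}=y^k-Gx^{k+1}$ still holds. The linear map $(x^k,y^k)\mapsto(x^{k+1},y^{k+1})$ depends continuously on $\sigma/\beta\ge0$. At $\sigma/\beta=0$ it has the eigenvalue $1/(1-w)$, of modulus greater than one. Its spectral radius therefore exceeds one for all sufficiently large $\beta$, and some real starting point then has unbounded iterates.

This recovers [1, Theorem 4.1], that strong convexity does not ensure convergence for all $\beta>0$. The continuity argument does not address the particular values $\sigma=0.1$, $\beta=1$ tested numerically there.

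### 4.2 A Step-size in the Multiplier Update

Following Hong and Luo [5], replace the last line of (1.2) by

$$\lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b),\qquad\gamma>0.\tag{4.1}$$

Numerical evidence in [1, Section 4.2] suggested that no range of $\gamma$ works for all problems. Xu and Wang [9, Theorem 3.2] give a nonconvergent instance with $A_3=I$ for each $\gamma\le80/119$. For linear systems, the computation of Lemma 2.1 gives a short proof for every $\gamma$.

**Theorem 4.1.** *For each $\gamma>0$ there is a nonsingular $A\in\mathbb R^{3\times3}$ such that, for every $\beta>0$, the variant (4.1) applied to (2.1) diverges from all starting points outside a proper linear subspace.*

*Proof.* Equation (2.2) is unchanged, and (2.3) becomes

$$y^k-y^{k+1}=\gamma Gx^{k+1},\qquad U(x^k-x^{k+1})=y^{k+1}-(1-\gamma)Gx^{k+1}.$$

With $\varphi_k$ defined as before,

$$\varphi_k-\varphi_{k+1}=v^T\big((\gamma+(1-\gamma)w)Gx^{k+1}-wy^{k+1}\big).$$

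So (2.4) holds whenever, for some $u\in\mathbb C$,

$$v^TG=u\,v^TU\qquad\text{and}\qquad w^2=u\,(\gamma+(1-\gamma)w).\tag{4.2}$$

Let $J$ be the all-ones matrix, let $\varepsilon>0$, and take $A=(J+\varepsilon I)^{1/2}$. Then

$$\det(G-uU)=u^2+3\varepsilon u+\varepsilon^2(3+\varepsilon).$$

The first equation of (4.2) therefore has a solution $v\neq0$ for $u=\varepsilon\eta_\varepsilon$, where $\eta_\varepsilon=(-3+i\sqrt{3+4\varepsilon})/2$. With $w=\sqrt\varepsilon\,t$, the second equation reads

$$t^2=\eta_\varepsilon\big(\gamma+(1-\gamma)\sqrt\varepsilon\,t\big).$$

As $\varepsilon\to0$, its roots tend to the two square roots of the nonreal number $\gamma\eta_0$. Choose the root whose limit has positive real part. For small $\varepsilon$,

$$|1-w|^2=1-2\sqrt\varepsilon\operatorname{Re}t+\varepsilon|t|^2<1 .$$

The iterates then diverge whenever $\varphi_0\ne0$. The subspace $\{\varphi_0=0\}$ is proper because $Av\ne0$. □

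## 5 Conclusions

The divergence theorem of Chen, He, Ye and Yuan follows from the identity (2.4), one $3\times3$ determinant, and the inequality $\sqrt{140}>11$. The proof needs neither the iteration matrix nor any numerical approximation. For their example, it also identifies all divergent starting points and gives the growth rate in closed form.
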